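\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{condition}{Condition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cX}{\mathcal{X}}
\DeclareMathOperator{\dist}{dist}

\title{Penalized Generative Variable Selection\\ in Exponentially High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A conditional Wasserstein generative adversarial network with a group Lasso penalty on its input weights can look for predictors that affect any feature of a response distribution. The available theory assumes a {\L}ojasiewicz inequality, requires the number $p$ of predictors to be smaller than $\log n$, and gives a rate whose exponent decays like $1/p$. In this study, we prove such an inequality for the first layer of normalized networks, with an explicit exponent, from overlap and smoothness conditions on the data. With a group Lasso constraint added to the discriminator, the weights of the unimportant predictors vanish at a polynomial rate whose exponent is free of $p$. The important predictors are recovered from $n\geq C\log p$ observations with error probability $Ce^{-cn}$. This sample size and this error exponent are optimal up to constants. Capping the penalty makes the unimportant weights exactly zero, for generators of any H\"older smoothness and without the overlap condition.
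\end{abstract}

\section{Introduction}

A predictor can act on a response through its mean, its spread or its tails. Conditional generative networks describe all of these at once, by learning to sample from the distribution of a response $Y$ given predictors $X\in\R^p$ \citep{liu2021}. Their estimation rates have received much recent attention \citep{chai2026,park2026}. When $p$ is large, one also wants to know which predictors the distribution depends on.

For networks, a common approach is to apply the group Lasso \citep{yuan2006} to the weights that leave each input \citep{feng2017,dinh2020}. Alternatives use concave group penalties \citep{luo2023}, a selection layer \citep{chen2021} or a skip connection \citep{lemhadri2021}. \citet{wang2024} brought input penalization to the conditional Wasserstein generative adversarial network (WGAN). Their main theorem bounds the distance from the fitted parameters to the optimal set, and the norm of the unimportant weights, by
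\begin{equation}\label{eq:old}
n^{-1/\{2(a_0-1)(p+1)\}}
\end{equation}
up to logarithmic factors. It requires $p=o(\log^c n)$ with $c<1$. The number $a_0>2$ is the exponent of a {\L}ojasiewicz inequality, which is assumed to hold along a growing sequence of networks. The bound is slower than every power of $n$ as soon as $p$ diverges.

Theory for larger $p$ is available for other methods. \citet{comminges2012} gave tight conditions for selection in nonparametric mean regression. \citet{du2025} recovered the variables in a conditional mean by a computationally efficient method based on Stein's formula, with a sample size logarithmic in $p$ for Gaussian designs with a nonsingular expected Hessian. \citet{tan2026} treated group-penalized regression networks with $\log p=o(n^c)$, $c<1$, and a growing number of important variables. Their selection theorem takes as a hypothesis that the penalty on the fitted unimportant weights is either zero or above a prescribed level. Without networks, the forward procedures of \citet{azadkia2021} and \citet{huang2022} address the whole conditional distribution and allow $p$ to grow exponentially. They guarantee a sufficient set of predictors, which may contain unimportant ones. None of these results controls the weights of a penalized generator.

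This study removes the dimension restriction and the assumed inequality from the theory of the penalized WGAN. First, we derive a {\L}ojasiewicz-type inequality for the first layer. Its exponent is explicit, and its constant does not depend on $p$ or on the size of the network. The predictors may be dependent, and no irrepresentable condition is needed. Second, we constrain the group Lasso norm of the first layer of the discriminator. This replaces \eqref{eq:old} by a power of $(\log p)/n$ whose exponent does not involve $p$. It also gives exact recovery at the optimal sample size, of order $\log p$. Some such change is needed, since we show that the original discriminator can lead to an empty selection. Third, a capped penalty gives exact zeros under a minimal signal condition alone, together with tail and H\"older conditions. The study is theoretical. It concerns global minimizers, uncensored responses and a fixed number of important variables.

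\section{Methods}\label{sec:method}

Let $(X_i,Y_i)$, $i=1,\ldots,n$, be i.i.d.\ copies of $(X,Y)\in\R^p\times[0,1]$, and let $X^{[j]}$ be the $j$-th predictor. Any real response can be moved into $[0,1]$ by a strictly increasing map, which leaves the important variables unchanged. We write $P_n$ and $P$ for sample and population averages, and $W$ for the 1-Wasserstein distance. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. For a matrix $w$ with columns $w_j$, put $J(w)=\sum_j\|w_j\|$.

\subsection{Penalized WGAN}

\noindent{\bf Generator} Let $Z\sim N(0,I_m)$ be independent noise. We separate the first-layer weights of the predictors from the rest of the network, and write
\[
g_\theta(x,z)=h(wx,z),\qquad \theta=(w,h),\quad w\in\R^{d\times p}.
\]
Let $\cH$ be the class of measurable $h:\R^d\times\R^m\to[0,1]$ such that $h(\cdot,z)$ is 1-Lipschitz for every $z$. The fitted $h$ is chosen from a class of networks $\cH_n\subset\cH$.

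\medskip\noindent{\bf Discriminator} A discriminator has the form $F(x,y)=f(Ux,y)$, where $f$ is 1-Lipschitz. We consider two choices.
\begin{itemize}
\item The \emph{dense} discriminator has $U=I_p$. This is the Lipschitz class of \citet{wang2024}. For this choice we set $K=1$ below.
\item The \emph{sparse} discriminator ranges over all $U\in\R^{2d\times p}$ with $J(U)\leq K$, where $K\geq1$ is a constant.
\end{itemize}
In either case, $\cF$ denotes the resulting class, and $\cF_n$ the subclass in which $f$ belongs to a class $\cD_n$ of 1-Lipschitz networks. Define
\[
\chi_{\theta,F}(x,y)=\E_ZF(x,g_\theta(x,Z))-F(x,y),\qquad
L_n(\theta)=\sup_{F\in\cF_n}P_n\chi_{\theta,F},\qquad
L(\theta)=\sup_{F\in\cF}P\chi_{\theta,F}.
\]
With a tuning parameter $\lambda\in(0,1]$, which may depend on $n$, the estimator is
\begin{equation}\label{eq:est}
\hat\theta=(\hat w,\hat h)\in\arg\min_{w\in\R^{d\times p},\,h\in\cH_n}\{L_n(w,h)+\lambda J(w)\}.
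\end{equation}

\noindent\underline{Rationale}
A dense discriminator compares two samples in $p+1$ dimensions, which causes the exponent $1/(p+1)$ in \eqref{eq:old}. To expose a wrong generator, however, it is enough to look at the features $wx$ that it uses and at those that the true generator uses. Both sets of features have a bounded group Lasso norm, so the sparse discriminator can use them. Discriminators based on projections are familiar from the max-sliced and projected Wasserstein distances \citep{deshpande2019,nilesweed2022}.

\begin{remark}
With the dense discriminator, \eqref{eq:est} is the first-stage estimator of \citet{wang2024}, subject to two conventions. We normalize $h$ to be 1-Lipschitz in $wx$, since otherwise $w$ can be shrunk and the later layers enlarged without changing the generator. We also average over the noise, in line with their algorithm, which redraws it at each step. With one frozen draw per observation, a rich network could reproduce the responses from the noise alone.
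\end{remark}

\subsection{Implementation}

The theory uses the classes $\cH_n$ and $\cD_n$ only through their approximation accuracy, which is specified in Condition~\ref{C:net}. There is no upper limit on their width or depth. Lemma~\ref{lem:net} constructs suitable ReLU networks from maxima and minima of affine functions. For the sparse discriminator with fixed $d$, their size can be taken polynomial in $n$ and independent of $p$. We assume that a measurable minimizer exists. Theorem~\ref{thm:main} holds equally if the minimum is attained only up to an error of the order $r_n$ defined in \eqref{eq:rn}.

\section{Statistical Properties}\label{sec:thm}

\subsection{Definition of importance}

We use the notion of importance in \citet{wang2024}.

\begin{definition}
The predictor $X^{[j]}$ is unimportant if it is conditionally independent of $Y$ given the other predictors. Otherwise it is important.
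\end{definition}

Let $S$ index the important predictors, and let $s=|S|$, with $1\leq s\leq d$. We assume that the conditional law of $Y$ given $X$ is that of $g^*(X_S,Z)$, for a function $g^*$ that is $\beta$-H\"older in its first argument. The vector $X_S$ takes values in a product set $\cX\subset\R^s$. For $x\in\cX$, let $Q(x,u)$, $0<u<1$, be the left-continuous quantile function of $g^*(x,Z)$. The error of a generator is measured by the conditional Wasserstein distance
\[
D(\theta)=\int W\big(g_\theta(x,Z),g^*(x_S,Z)\big)\,P_X(dx),
\]
where $W$ is applied to the laws of its two arguments.

The conditions are stated in the Appendix. Condition~\ref{C:tail} asks for sub-Gaussian coordinates, Condition~\ref{C:gen} describes $g^*$, and Condition~\ref{C:net} concerns the networks. Condition~\ref{C:overlap}, on overlap, prevents $X_S$ from being nearly determined by the other predictors. Condition~\ref{C:smooth} asks that $\nabla_xQ$ be $\alpha$-H\"older on a box that contains its largest slopes. Throughout this section, $\beta=1$.

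\subsection{Connection between the important variables and the first layer}

List the important predictors first and split $w=(\mu,\nu)$, where $\mu$ has $s$ columns. Let $\cM$ be the set of $\mu\in\R^{d\times s}$ such that
\begin{equation}\label{eq:M}
|Q(x,u)-Q(x',u)|\leq\|\mu(x-x')\|\qquad\text{for all }x,x'\in\cX,\ 0<u<1,
\end{equation}
and let $\Theta=\{(\mu,0):\mu\in\cM\}$. By Lemma~\ref{lem:Theta}, $\Theta$ consists of the first layers of the exact generators that put no weight on the unimportant predictors. The same lemma gives a constant $c_\mu>0$ such that $\|\mu_j\|\geq c_\mu$ for all $\mu\in\cM$ and $j\in S$. Closeness to $\Theta$ therefore separates the important columns from the others. The next result takes the place of the assumed {\L}ojasiewicz inequality.

\begin{proposition}\label{prop:loj}
Let Conditions \ref{C:tail}, \ref{C:gen} and \ref{C:overlap} hold with $\beta=1$, and let $R>0$. There are a constant $C$ and a nondecreasing function $\omega$ with $\omega(0+)=0$, neither depending on $n$, $p$ or $d$, with the following property. For either discriminator, every $\theta=((\mu,\nu),h)$ with $h\in\cH$ and $J(\mu)+J(\nu)\leq R$ satisfies
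\[
D(\theta)^2\leq CL(\theta),\qquad \dist(\mu,\cM)\leq\omega(L(\theta)).
\]
If Condition \ref{C:smooth} also holds, then
\begin{equation}\label{eq:loj}
\dist(\mu,\cM)^a\leq CL(\theta),\qquad a=\frac{3(s+2+\alpha)}{\alpha}.
\end{equation}
\end{proposition}

\subsection{Convergence rate}

Define
\begin{equation}\label{eq:rn}
r_n=\begin{cases}
\sqrt p\,n^{-1/(p+1)},&\text{dense discriminator, any }d,\\[2pt]
n^{-1/(3d+1)}+\{(\log p)/n\}^{1/4},&\text{sparse discriminator, fixed }d,\\[2pt]
\{(\log\log n)/\log n\}^{1/2}+\{(\log p)/n\}^{1/4},&\text{sparse discriminator, any }d.
\end{cases}
\end{equation}
For the upper bounds we take $p\geq2$, $n\geq3$ and $r_n\leq1$, so that $\log p\leq n$. Constants, including those hidden by $\lesssim$, may depend on $K$ and on the fixed quantities in the conditions. They never depend on $n$ or $p$, and they depend on $d$ only in the second case of \eqref{eq:rn}.

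\begin{theorem}\label{thm:main}
Let Conditions \ref{C:tail}--\ref{C:overlap} hold with $\beta=1$, and let $\hat w=(\hat\mu,\hat\nu)$ be given by \eqref{eq:est}. The following bounds hold uniformly in $\lambda\in(0,1]$.
\begin{itemize}
\item[(i)] There is a nondecreasing function $b$ with $b(0+)=0$, not depending on $n$ or $p$, such that
\[
\E\big[\dist(\hat w,\Theta)+J(\hat\nu)+D(\hat\theta)\big]\lesssim r_n/\lambda+b(\lambda).
\]
\item[(ii)] Under Condition \ref{C:smooth}, one can take $b(\lambda)=\lambda^{1/(a-1)}$, with $a$ as in \eqref{eq:loj}.
\item[(iii)] If $X_S$ and $X_{S^c}$ are independent, then $\E J(\hat\nu)\lesssim r_n/\lambda$.
\end{itemize}
\end{theorem}

With the sparse discriminator and a suitable $\lambda$, part (i) gives consistency whenever $\log p=o(n)$, for any first-layer width. Since $\|\hat\nu\|\leq J(\hat\nu)$, taking $\lambda=r_n^{1-1/a}$ in part (ii) gives the following rates.

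\begin{corollary}\label{cor:rate}
Let Conditions \ref{C:tail}--\ref{C:smooth} hold with $\beta=1$, and let $\lambda=r_n^{1-1/a}$. For the sparse discriminator with fixed $d$,
\[
\E\dist(\hat w,\Theta)+\E\|\hat\nu\|\lesssim n^{-\frac1{a(3d+1)}}+\Big(\frac{\log p}{n}\Big)^{\frac1{4a}}.
\]
For the dense discriminator, the bound is $(\sqrt p\,n^{-1/(p+1)})^{1/a}$.
\end{corollary}

The first bound is polynomial in $n$ even for $p=\exp(n^{c})$, $c<1$. For the dense discriminator and fixed $p$, the choice $\lambda=r_n^{1/2}$ recovers the form \eqref{eq:old}, now with a proved exponent. Corollary~\ref{cor:rate} improves its factor $1/\{2(a-1)\}$ to $1/a$. Under independence, part (iii) with a small constant $\lambda$ gives $\E\|\hat\nu\|\lesssim\sqrt p\,n^{-1/(p+1)}$. This exponent is more than twice that in \eqref{eq:old} for every $a_0>2$.

Our conditions and those of \citet{wang2024} are not nested. Their distance also involves all network parameters, whereas we control the first layer, on which selection is based, and the generated distribution. We do not claim that $a$ is the smallest possible exponent.

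\begin{corollary}\label{cor:select}
Let Conditions \ref{C:tail}--\ref{C:overlap} hold with $\beta=1$, and let $0<\tau<c_\mu$. For every sufficiently small constant $\lambda$, there are $c,C>0$ such that $r_n\leq c$ implies
\[
\Pr\big(\{j:\|\hat w_j\|>\tau\}=S\big)\geq1-Ce^{-cn}.
\]
With the sparse discriminator, this holds as soon as $n\geq C\log p$.
\end{corollary}

The sample size and the error exponent cannot be improved beyond constants.

\begin{proposition}\label{prop:lower}
There are distributions $P^{(1)},\ldots,P^{(p)}$, with $S=\{j\}$ under $P^{(j)}$, that satisfy all distributional conditions in the Appendix with $\alpha=\beta=1$ and common constants, and for which every selector $\hat S$ has
\[
\max_jP^{(j)}(\hat S\neq\{j\})\geq\max\Big\{1-\frac{n/12+\log2}{\log p},\ \frac14e^{-n/12}\Big\}.
\]
\end{proposition}

For the dense discriminator, $r_n\to0$ when $p\leq(2-\eta)\log n/\log\log n$ for some $\eta>0$. This already extends the range $p=o(\log^cn)$. The next example explains why we change the discriminator for larger $p$.

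\begin{proposition}\label{prop:dense}
Let $X$ be uniform on $[0,1]^p$ and $Y=X^{[1]}\psi(\varepsilon)$. Here $\varepsilon\sim N(0,1)$ is independent of $X$, and $\psi$ is smooth and nondecreasing, with $\psi=0$ on $(-\infty,1]$ and $\psi=1$ on $[2,\infty)$. Suppose that $p\geq(2+\eta)\log n/\log\log n$ for some $\eta>0$, that $\log p=o(n)$, and that $\lambda\gtrsim n^{-1/\{2(p+1)\}}$. With the dense discriminator, $\cF_n=\cF$, and any $\cH_n\subset\cH$ containing zero, $\Pr(\hat w=0)\to1$.
\end{proposition}

This model has $S=\{1\}$ and is covered by Corollaries \ref{cor:rate} and \ref{cor:select} for the sparse discriminator. The range of $\lambda$ includes the order used to derive \eqref{eq:old}.

\section{Accommodating rough generators and general designs}

The overlap and Lipschitz conditions serve to control the shrinkage of the important columns. They can be dropped if the penalty stops growing beyond a fixed level. Using the sparse discriminator and a group version of the capped Lasso \citep{zhang2010}, define
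\begin{equation}\label{eq:cap}
\check\theta=(\check w,\check h)\in\arg\min_{\max_j\|w_j\|\leq R,\ h\in\cH_n}\Big\{L_n(w,h)+\sum_{j=1}^p\min(\Lambda\|w_j\|,\lambda)\Big\},
\end{equation}
and write $\check w=(\check\mu,\check\nu)$. The only restriction on the dependence among predictors is now Condition~\ref{C:signal}. It says that no other set of at most $s$ predictors reproduces the conditional law to within some $\delta>0$. Below, $\sigma$ and $B$ are the constants in Conditions \ref{C:tail} and \ref{C:gen}.

\begin{theorem}\label{thm:cap}
Let Conditions \ref{C:tail}--\ref{C:net} and \ref{C:signal} hold, with any $\beta\in(0,1]$. Fix constants
\[
\Lambda\geq2\sigma,\qquad 0<\lambda<\frac{\delta}{8(s+2)},\qquad R\geq\max\{1,(4B/\lambda)^{1/\beta}\},\qquad K\geq\frac{4sR}{\delta}.
\]
There are $c,C>0$ such that, whenever $n\geq C\log p$,
\[
\Pr\Big(\check\nu=0\ \text{ and }\ \min_{j\in S}\|\check\mu_j\|>\lambda/\Lambda\Big)\geq1-Ce^{-cn},
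\qquad \E J(\check\nu)\leq Ce^{-cn}.
\]
\end{theorem}

The nonzero columns thus identify $S$ without a threshold, and the bound \eqref{eq:old} on the unimportant weights is replaced by an exponentially small one. By Proposition~\ref{prop:lower}, the sample size and the exponent of the selection error are again optimal up to constants.

\clearpage
\setcounter{subsection}{0}
\renewcommand\thesubsection{A.\arabic{subsection}}
\section*{Appendix}

\subsection{Conditions}

The law of $X$ may change with $n$ and $p$. The number $s$, the function $g^*$, the measure $\rho$, the sets $\cX$ and $\cB$, and the constants below are fixed.

\begin{condition}\label{C:tail}
$Y\in[0,1]$, and $\E\exp\{(X^{[j]}/\sigma)^2\}\leq2$ for every $j$.
\end{condition}

\begin{condition}\label{C:gen}
$X_S$ takes values in a product $\cX$ of closed subsets of $\R$. Given $X$, the response has the law of $g^*(X_S,Z)$, where $g^*:\cX\times\R^m\to[0,1]$ is measurable and $|g^*(x,z)-g^*(x',z)|\leq B\|x-x'\|^\beta$ for some $\beta\in(0,1]$.
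\end{condition}

\begin{condition}\label{C:net}
The classes $\cH_n$ and $\cD_n$ contain zero. There is a number $\xi>0$, with $\xi\leq r_n$ for the sparse discriminator and $\xi\leq r_n/\sqrt p$ for the dense one, such that:
\begin{itemize}
\item[(a)] for each $h\in\cH$, some $h'\in\cH_n$ has $W(h(v,Z),h'(v,Z))\leq\xi$ for all $\|v\|\leq1/\xi$;
\item[(b)] for each 1-Lipschitz $f$ with $f(0,0)=0$, some $f'\in\cD_n$ has $|f(v,y)-f'(v,y)|\leq\xi$ for all $\|v\|\leq1/\xi$ and $y\in[0,1]$.
\end{itemize}
\end{condition}

\begin{condition}\label{C:overlap}
There are $c_0>0$ and a probability measure $\rho$ with support $\cX$ such that $P_X\geq c_0\,\rho\otimes\rho'$ for some probability measure $\rho'$ on $\R^{p-s}$.
\end{condition}

\begin{condition}\label{C:smooth}
There is a bounded open box $\cB\subset\cX\times(0,1)$ on which $\rho(dx)\,du$ dominates a positive multiple of Lebesgue measure, and on which $\nabla_xQ$ exists and is $\alpha$-H\"older in $(x,u)$, with $\alpha\in(0,1]$. Moreover,
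\[
|Q(x,u)-Q(x',u)|\leq\sup_{(x_0,u_0)\in\cB}|\nabla_xQ(x_0,u_0)^\top(x-x')|\qquad\text{for all }x,x'\in\cX,\ 0<u<1.
\]
\end{condition}

\begin{condition}\label{C:signal}
There is $\delta\in(0,1]$ such that $\E\,W(P_{Y|X},G(\cdot\mid X_T))\geq\delta$ for every $T\neq S$ with $|T|\leq s$ and every Markov kernel $G$.
\end{condition}

Condition \ref{C:overlap} holds if $\cX$ is a cube on which the conditional density of $X_S$ given $X_{S^c}$ is bounded below. It also holds for centered Gaussian predictors with unit variances and $\mathrm{Cov}(X_S\mid X_{S^c})\succeq cI_s$. Indeed, the event $\|\E(X_S\mid X_{S^c})\|^2\leq2s$ has probability at least $1/2$. On it, the conditional density is at least $(2\pi)^{-s/2}\exp\{-(\|x\|^2+2s)/c\}$, so one can take $\rho=N(0,cI_s/2)$. The unimportant predictors may be arbitrarily collinear among themselves.

The display in Condition \ref{C:smooth} follows from the mean value theorem when $\cX$ is a cube and $\cB$ is the interior of $\cX\times(0,1)$. It also covers unbounded designs, for example $Y=\Phi(\gamma^\top X_S+\varepsilon)$ with Gaussian $X_S$ and $\varepsilon$, where $\Phi$ is the standard normal distribution function.

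Condition \ref{C:signal} is used only in Theorem \ref{thm:cap}. It is automatic when the law of $(X,Y)$ is fixed. If the infimum over $G$ were zero for some $T$, then $P_{Y|X}$ would be a function of $X_T$, although $T$ omits an important predictor.

\subsection{Supporting Lemmas}

We use two standard facts about real random variables. The distance $W$ equals the $L^1$ distance between distribution functions, and also that between quantile functions. If two random variables differ by at most $t$ almost surely, then their quantile functions differ by at most $t$ everywhere. We also use $\|wx\|\leq\sum_j\|w_j\||x^{[j]}|\leq J(w)\|x\|$, together with $|\chi_{\theta,F}|\leq1$, $0\leq L_n\leq1$ and $|P\chi_{\theta,F}|\leq D(\theta)\leq1$.

\begin{lemma}\label{lem:net}
For each $\xi\in(0,1]$, requirements (a) and (b) of Condition \ref{C:net} can be met by ReLU networks that satisfy the Lipschitz constraints and have size at most $(C/\xi)^{Ck}$. Here $k$ is the dimension of $v$, and $C$ is universal.
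\end{lemma}

\begin{proof}
Let $\Omega$ be the ball of radius $1/\xi$, or its product with $[0,1]$. Its diameter is at most $3/\xi$. Take a $(\xi/4)$-net $\{v_i\}$ of $\Omega$ and a $(\xi^2/12)$-net $\{e_l\}$ of the unit sphere. The function $N(v)=\max_le_l^\top v$ is 1-Lipschitz, and $\|v\|-\xi/4\leq N(v)\leq\|v\|$ for $\|v\|\leq3/\xi$. For any 1-Lipschitz $\phi$, the function $\min_i\{\phi(v_i)+N(v-v_i)\}$ is therefore 1-Lipschitz and within $\xi/2$ of $\phi$ on $\Omega$. This proves (b).

For (a), let $q(v,u)$ be the quantile function of $h(v,Z)$, which is 1-Lipschitz in $v$. Put $M=\lceil2/\xi\rceil$. Let $c_i$ interpolate the values $q(v_i,l/M)$ linearly at the knots $\Phi^{-1}(l/M)$, $1\leq l<M$, and be constant beyond the extreme knots. Let $h'(v,z)$ be $\min_i\{c_i(z^{[1]})+N(v-v_i)\}$, truncated to $[0,1]$. For $v\in\Omega$, both $h'(v,z)$ and $q(v,\Phi(z^{[1]}))$ are nondecreasing in $z^{[1]}$, take values in $[0,1]$, and differ by at most $\xi/2$ at the knots. Summing over the $M$ intervals bounds their expected absolute difference by $\xi/2+1/M\leq\xi$.

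Maxima, minima and piecewise linear interpolation are computed exactly by ReLU networks. The size follows from the usual volume bounds for the two nets.
\end{proof}

We say that a nonnegative random variable $T$ \emph{has size} $r$ if $\Pr\{T>C(r+t)\}\leq Ce^{-nt^2}$ for all $t>0$. Since $r_n\gtrsim n^{-1/2}$, a variable of size $r_n$ has expectation $O(r_n)$. Put $\hat\sigma^2=\max_jP_n(X^{[j]})^2$. Condition~\ref{C:tail}, Markov's inequality and $\log p\leq n$ give
\begin{equation}\label{eq:sigma}
\Pr\{\hat\sigma^2>\sigma^2(2+t^2)\}\leq p\,2^ne^{-n(2+t^2)}\leq e^{-nt^2}.
\end{equation}
In particular, $r_n\hat\sigma$ has size $r_n$. For a matrix $V$ with $p$ columns, define
\[
\Delta(V)=\sup\big\{|(P_n-P)\phi(VX,Y)|:\ \phi\text{ is 1-Lipschitz},\ |\phi|\leq1\big\}.
\]

\begin{lemma}\label{lem:process}
Under Condition \ref{C:tail}, $\Delta(I_p)$ has size $r_n$ in the first case of \eqref{eq:rn}. The variable $\Delta^*=\sup\{\Delta(V):V\in\R^{3d\times p},\ J(V)\leq1\}$ has size $r_n$ in the other two cases.
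\end{lemma}

\begin{proof}
Theorem 3.1 of \citet{lei2020} implies the following. If a law on $\R^k$, $k\geq3$, has third absolute moment $M_3^3$, then its expected $W$ distance from its empirical measure is at most $CM_3n^{-1/k}$, with $C$ universal. Thus, for a fixed $V$ with $q\geq2$ rows,
\begin{equation}\label{eq:lei}
\E\Delta(V)\leq C\{1+(\E\|VX\|^3)^{1/3}\}\,n^{-1/(q+1)}.
\end{equation}
Changing one observation changes $\Delta(V)$ by at most $2/n$. By McDiarmid's inequality and a union bound, for $N$ deterministic matrices,
\begin{equation}\label{eq:union}
\max_V\Delta(V)\quad\text{has size}\quad\max_V\E\Delta(V)+\sqrt{(\log N)/n}.
\end{equation}
Since $(\E\|X\|^3)^{1/3}\lesssim\sqrt p$, the claim for $I_p$ follows.

We reduce $\Delta^*$ to a finite maximum by Maurey's sampling argument \citep{pisier1981}. Suppose that $V$ is the mean of a random matrix $V'$ with at most one nonzero column, of norm at most $b_0$. Let $\bar V$ be the average of $k$ independent copies of $V'$. Then $\E_{\bar V}\|(\bar V-V)x\|^2\leq\E_{V'}\|V'x\|^2/k$ for every $x$. Hence some realization satisfies $(P_n+P)\|(\bar V-V)X\|^2\leq b_0^2(\hat\sigma^2+\sigma^2)/k$, and for this realization
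\begin{equation}\label{eq:maurey}
\Delta(V)\leq\Delta(\bar V)+2b_0(\hat\sigma+\sigma)/\sqrt k.
\end{equation}

Let $d$ be fixed and $q=3d$. If $J(V)\leq1$, the absolute entries of $V$ sum to at most $\sqrt q$. We can therefore take $V'$ to be zero or to have a single nonzero entry $\pm\sqrt q$. Then $\bar V$ lies in a deterministic set of at most $(2pq+1)^k$ matrices, each with $(\E\|\bar VX\|^3)^{1/3}\lesssim1$. By \eqref{eq:sigma}--\eqref{eq:maurey}, $\Delta^*$ has size
\[
n^{-1/(q+1)}+\sqrt{k(\log p)/n}+k^{-1/2}.
\]
Take $k=\lceil\sqrt{n/\log p}\,\rceil$.

For arbitrary $d$, let $V'$ have the single nonzero column $V_j/\|V_j\|$, in position $j$, with probability $\|V_j\|$, and let it be zero with the remaining probability. Then $b_0=1$ and $J(\bar V)\leq1$. The nonzero columns of $\bar V$ lie in a set $T$ of size $\min(k,p)$. Thus $\phi(\bar Vx,y)$ is 1-Lipschitz in $(x_T,y)$, and $\Delta(\bar V)\leq\Delta(\Pi_T)$, where $\Pi_Tx=x_T$. There are at most $p^k$ such sets. For $k\geq2$, it follows that $\Delta^*$ has size
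\[
\sqrt k\,n^{-1/(k+1)}+\sqrt{k(\log p)/n}+k^{-1/2}.
\]
Let $k$ be the integer part of $\min\{\log n/(2\log\log n),\sqrt{n/\log p}\}$, or $2$ if this is larger. When $k>2$, we have $n^{1/(k+1)}\geq\log n\gtrsim k$. The first term is therefore $O(k^{-1/2})$, and the sum is $O(r_n)$.
\end{proof}

\begin{lemma}\label{lem:uniform}
Under Conditions \ref{C:tail} and \ref{C:net}, there is a random variable $\cE_n$ of size $r_n$ such that, simultaneously for all $\theta=(w,h)\in\R^{d\times p}\times\cH$,
\begin{align}
|L_n(\theta)-L(\theta)|&\leq\{1+J(w)\}\cE_n,\label{eq:dev}\\
\inf_{h'\in\cH_n}L_n(w,h')&\leq L(\theta)+2\{1+J(w)\}\cE_n.\label{eq:approx}
\end{align}
\end{lemma}

\begin{proof}
For $F(x,y)=f(Ux,y)$, the function $\chi=\chi_{\theta,F}$ depends on $(Ux,wx,y)$. It is Lipschitz in these three arguments, with constants $2$, $1$ and $1$. In the sparse case, stack $U$ and $w$ and divide by $K+J(w)$, obtaining a matrix $V$ with $J(V)\leq1$. Then $\chi$ is a $4\{K+J(w)\}$-Lipschitz function of $(Vx,y)$. In the dense case, the same is true with $V=I_p$. Hence $|(P_n-P)\chi|$ is at most $4K\{1+J(w)\}$ times $\Delta^*$ or $\Delta(I_p)$, respectively.

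We may assume $f(0,0)=0$. Replacing $f$ by its approximation in $\cD_n$ changes $\chi$ by at most $2\xi$ when $\|Ux\|\leq1/\xi$, and by at most $2$ otherwise. The change is thus at most $2\xi(1+\|Ux\|)$. Here $P_n\|UX\|$ is at most $K\hat\sigma$ in the sparse case and $\sqrt p\,\hat\sigma$ in the dense case. Similarly, replacing $h$ by its approximation in $\cH_n$ changes $\chi$ by at most $\xi(1+\|wx\|)$, and $P_n\|wX\|\leq J(w)\hat\sigma$. Both claims follow, with $\cE_n$ a constant multiple of $\Delta^*+r_n(1+\hat\sigma)$ or of $\Delta(I_p)+r_n(1+\hat\sigma)$.
\end{proof}

The joint Wasserstein distance controls the conditional one only under regularity assumptions; see \citet{chemseddine2023} and the references there. The next lemma gives a dimension-free comparison that needs only sparse discriminators. Put
\[
D(\theta,\theta')=\int W\big(g_\theta(x,Z),g_{\theta'}(x,Z)\big)P_X(dx),\qquad
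L(\theta,\theta')=\sup_{F\in\cF}P(\chi_{\theta,F}-\chi_{\theta',F}).
\]

\begin{lemma}\label{lem:compare}
Let $\theta=(w,h)$ and $\theta'=(w',h')$, where $h,h'\in\cH$. Suppose that $J(w)+J(w')\leq M$ with $M>0$, and write $D=D(\theta,\theta')$. For either discriminator,
\[
L(\theta,\theta')\geq\frac{D^2}{2(D+M/K)}.
\]
\end{lemma}

\begin{proof}
Assume $D>0$. Let $G_v$ and $G'_{v'}$ be the distribution functions of $h(v,Z)$ and $h'(v',Z)$. Let $\varphi(t)$ be $t/(2D)$ truncated to $[-1,1]$, so that $t\varphi(t)\geq|t|-D/2$. Define
\[
f_0(v,v',y)=\int_0^y\varphi\{G'_{v'}(t)-G_v(t)\}\,dt.
\]
By Fubini's theorem,
\begin{align*}
\E f_0(v,v',h(v,Z))-\E f_0(v,v',h'(v',Z))
&=\int_0^1(G'_{v'}-G_v)\,\varphi(G'_{v'}-G_v)\,dt\\
&\geq W(h(v,Z),h'(v',Z))-D/2.
\end{align*}
At $(v,v')=(wX,w'X)$, the right side has expectation $D/2$.

Since $\int|G_v-G_{\bar v}|\leq\|v-\bar v\|$, and likewise for $G'$, the function $f_0$ is $(1/D)$-Lipschitz in $(v,v')$. It is 1-Lipschitz in $y$. Let $U$ be $K/M$ times the matrix obtained by stacking $w$ and $w'$, so that $J(U)\leq K$. Then $F(x,y)=f_0(wx,w'x,y)/\{1+M/(KD)\}$ is a 1-Lipschitz function of $(Ux,y)$, and is a sparse discriminator. When $K=1$, it is also 1-Lipschitz in $(x,y)$, and is a dense discriminator. This $F$ gives the bound.
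\end{proof}

\begin{lemma}\label{lem:Theta}
Let Condition \ref{C:gen} hold with $\beta=1$. A matrix $\mu$ lies in $\cM$ if and only if there is $h\in\cH$ such that $h(\mu x,Z)$ has the law of $g^*(x,Z)$ for all $x\in\cX$. The set $\cM$ is closed and contains a matrix $\mu^*$ with $J(\mu^*)=sB$. There is $c_\mu>0$, depending only on $Q$, such that $\|\mu_j\|\geq c_\mu$ for all $\mu\in\cM$ and $j\in S$.
\end{lemma}

\begin{proof}
If such an $h$ exists, comparing quantiles gives \eqref{eq:M}. Conversely, under \eqref{eq:M} we can use McShane's extension
\[
h(v,z)=\min\Big[1,\ \inf_{x\in\cX}\{Q(x,\Phi(z^{[1]}))+\|v-\mu x\|\}\Big].
\]
Closedness is immediate. As $Q(\cdot,u)$ is $B$-Lipschitz, we can take $\mu^*$ to be $BI_s$ padded with zero rows. Finally, let $\ell_j$ be the supremum of $|Q(x,u)-Q(x',u)|/\|x-x'\|$ over all $u$ and all pairs that differ only in coordinate $j$. Then $\|\mu_j\|\geq\ell_j$ by \eqref{eq:M}. If $\ell_j=0$, then $Q$ does not depend on that coordinate and $X^{[j]}$ is unimportant. Hence $c_\mu=\min_{j\in S}\ell_j>0$.
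\end{proof}

\subsection{Proof of Proposition \ref{prop:loj}}

{\it Step 1.} Control the conditional laws.

Let $\theta^*$ be an exact generator with first layer $(\mu^*,0)$. Then $L(\theta,\theta^*)=L(\theta)$ and $D(\theta,\theta^*)=D(\theta)\leq1$. Lemma~\ref{lem:compare} gives $D(\theta)^2\leq2(1+R+sB)L(\theta)$.

\medskip{\it Step 2.} Freeze the unimportant predictors.

By Condition \ref{C:overlap}, there is a point $x_c\in\R^{p-s}$ such that
\[
\int W\big(h(\mu x+\nu x_c,Z),g^*(x,Z)\big)\,\rho(dx)\leq D(\theta)/c_0.
\]
Let $\tilde Q(x,\cdot)$ be the quantile function of $h(\mu x+\nu x_c,Z)$. Since $d\geq s$, we can write $\mu=OA$, where $O$ has orthonormal columns and $A=(\mu^\top\mu)^{1/2}$. Then $\|A\|\leq R$, and
\begin{equation}\label{eq:frozen}
|\tilde Q(x,u)-\tilde Q(x',u)|\leq\|A(x-x')\|.
\end{equation}
By Step 1, the error $\kappa=\iint|\tilde Q-Q|\,du\,d\rho$ satisfies $\kappa\leq\min\{1,CL(\theta)^{1/2}\}$.

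Let $\cM_s$ be the set of $s\times s$ matrices satisfying \eqref{eq:M}. If $A'\in\cM_s$, then $OA'\in\cM$. Thus $\dist(\mu,\cM)\leq\dist(A,\cM_s)$. It remains to bound the last distance in terms of $\kappa$, a problem that does not involve $n$, $p$ or $d$.

\medskip{\it Step 3.} Obtain a modulus.

Consider any sequence $(A_k,\tilde Q_k)$ satisfying \eqref{eq:frozen}, with $\|A_k\|\leq R$ and errors $\kappa_k\to0$. Pass to a subsequence along which $A_k\to A_\infty$. The nonnegative functions $x\mapsto\int|\tilde Q_k(x,u)-Q(x,u)|\,du$ are $(R+B)$-Lipschitz, and their $\rho$-integrals tend to zero. They therefore tend to zero at every point of the support $\cX$.

For given $x,x'$, take a further subsequence along which $\tilde Q_k(x,\cdot)$ and $\tilde Q_k(x',\cdot)$ converge almost everywhere. Then \eqref{eq:frozen} yields \eqref{eq:M} for $A_\infty$ and almost every $u$. Left continuity extends it to every $u$, so $A_\infty\in\cM_s$. Consequently, the supremum of $\dist(A,\cM_s)$ over all such pairs with error at most $t$ tends to zero as $t\downarrow0$. This gives $\omega$.

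\medskip{\it Step 4.} Obtain the exponent.

Let Condition \ref{C:smooth} hold. By Step 3, we may assume $\kappa>0$. Let $\ell_0$ be the shortest side of $\cB$. Fix $(x_0,u_0)\in\cB$, a unit vector $v\in\R^s$, and $\ell\in(0,\ell_0]$. Choose an open cube of side $\ell$ in $\cB$ that contains $(x_0,u_0)$. Let $\phi$ be a smooth probability density with compact support in this cube and $\|\nabla\phi\|\leq C\ell^{-(s+2)}$. Write $\partial_v$ for differentiation in $x$ along $v$. Integration by parts gives
\[
\int\phi\,\partial_vQ=-\int(\partial_v\phi)\,\tilde Q+\int(\partial_v\phi)(\tilde Q-Q).
\]
The left side is within $C\ell^\alpha$ of $\partial_vQ(x_0,u_0)$. The first term on the right is a limit of $\phi$-averages of difference quotients of $\tilde Q$. By \eqref{eq:frozen}, its absolute value is at most $\|Av\|$. The second term is at most $C\kappa\ell^{-(s+2)}$ in absolute value. Taking $\ell=\ell_0\kappa^{1/(s+2+\alpha)}$, we obtain
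\[
\sup_{\cB}|\nabla_xQ^\top v|\leq\|Av\|+\eta\|v\|\quad\text{for all }v\in\R^s,\qquad \eta=C\kappa^{\alpha/(s+2+\alpha)}.
\]
Put $t=\eta^{2/3}$ and $A'=(1+t)(A+tI_s)$. Since $A$ is positive semidefinite,
\[
(\|Av\|+\eta\|v\|)^2\leq(1+t)\|Av\|^2+(1+t^{-1})\eta^2\|v\|^2=(1+t)(\|Av\|^2+t^2\|v\|^2)\leq\|A'v\|^2.
\]
The display in Condition \ref{C:smooth} now shows that $A'\in\cM_s$. Since $t$ is bounded,
\[
\|A'-A\|\leq Ct\leq C\kappa^{2\alpha/\{3(s+2+\alpha)\}}\leq CL(\theta)^{1/a}.
\]
This proves \eqref{eq:loj}. \qed

\subsection{Proof of Theorem \ref{thm:main}}

The comparison with a nearest optimal parameter in Step 2 follows \citet{dinh2020} and \citet{wang2024}.

\medskip{\it Step 1.} Bound the penalty.

By \eqref{eq:est} and \eqref{eq:approx}, every $\theta=(w,h)$ with $h\in\cH$, including a data-dependent one, satisfies
\begin{equation}\label{eq:basic}
L_n(\hat\theta)+\lambda J(\hat w)\leq L(\theta)+\lambda J(w)+2\{1+J(w)\}\cE_n.
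\end{equation}
Taking $\theta=\theta^*$ gives $J(\hat w)\leq sB+2(1+sB)\cE_n/\lambda$. On the event $\cE_n>\lambda$, each of $\dist(\hat w,\Theta)$, $J(\hat\nu)$ and $D(\hat\theta)$ is therefore at most $C\cE_n/\lambda$. In the remaining steps we work on the event $\cE_n\leq\lambda$, where $J(\hat w)\leq R:=3sB+2$.

\medskip{\it Step 2.} Prove (i).

Let $\mu^\dagger\in\cM$ be nearest to $\hat\mu$, and put $t=\|\hat\mu-\mu^\dagger\|\leq R+sB$. Then $J(\mu^\dagger)\leq J(\hat\mu)+\sqrt s\,t\leq C$. Apply \eqref{eq:basic} to an exact generator with first layer $(\mu^\dagger,0)$, and use \eqref{eq:dev} for $\hat\theta$. This gives
\begin{equation}\label{eq:key}
L(\hat\theta)+\lambda J(\hat\nu)\leq C\cE_n+\sqrt s\,\lambda t.
\end{equation}
In particular, $L(\hat\theta)\leq C\lambda$. Proposition~\ref{prop:loj} yields $t\leq\omega(C\lambda)$ and $D(\hat\theta)\leq C\sqrt\lambda$. Moreover, $J(\hat\nu)\leq C\cE_n/\lambda+\sqrt s\,t$ and $\dist(\hat w,\Theta)\leq t+J(\hat\nu)$. Together with Step 1, this shows that on the whole sample space
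\begin{equation}\label{eq:path}
\dist(\hat w,\Theta)+J(\hat\nu)+D(\hat\theta)\leq C\{\cE_n/\lambda+b(\lambda)\},\qquad b(\lambda)=\omega(C\lambda)+\sqrt\lambda.
\end{equation}
Taking expectations proves (i).

\medskip{\it Step 3.} Prove (ii).

By \eqref{eq:loj} and \eqref{eq:key}, $t^a\leq C(\cE_n+\lambda t)$. Either $t\leq\cE_n/\lambda$, or $t^a\leq2C\lambda t$. Hence $t\leq\cE_n/\lambda+C\lambda^{1/(a-1)}$. Also $\sqrt\lambda\leq\lambda^{1/(a-1)}$, because $a\geq3$. Inserting these bounds in Step 2 gives \eqref{eq:path} with $b(\lambda)=\lambda^{1/(a-1)}$.

\medskip{\it Step 4.} Prove (iii).

Under independence, the noise can take over the role of the unimportant predictors at no cost in penalty. Hold the data fixed, and let $\tilde X_{S^c}$ and $\tilde Z$ be independent copies of $X_{S^c}$ and $Z$. Define $\tilde h(v,z)$ as the $\Phi(z^{[1]})$-quantile of $\hat h(v+\hat\nu\tilde X_{S^c},\tilde Z)$. Comparing quantiles shows that $\tilde h\in\cH$. Put $\tilde\theta=((\hat\mu,0),\tilde h)$. By independence, $(X_S,g_{\tilde\theta}(X,Z))$ and $(X_S,g_{\hat\theta}(X,Z))$ have the same law.

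For $F\in\cF$, let $\bar F(x,y)=\E F((x_S,\tilde X_{S^c}),y)$. Averaging preserves the Lipschitz bound, and in the sparse case $U$ is replaced by $(U_S,0)$. Thus $\bar F\in\cF$. The vector $X_{S^c}$ is independent of $(X_S,Y)$ and of $(X_S,g_{\tilde\theta}(X,Z))$. Therefore
\[
P\chi_{\tilde\theta,F}=P\chi_{\tilde\theta,\bar F}=P\chi_{\hat\theta,\bar F}\leq L(\hat\theta).
\]
It follows that $L(\tilde\theta)\leq L(\hat\theta)\leq L_n(\hat\theta)+(1+R)\cE_n$. Taking $\theta=\tilde\theta$ in \eqref{eq:basic} gives $\lambda J(\hat\nu)\leq3(1+R)\cE_n$. Combine this with Step 1 and take expectations. \qed

\subsection{Proof of Corollary \ref{cor:select}}

Put $\tau_0=\min(\tau,c_\mu-\tau)$. If $\dist(\hat w,\Theta)<\tau_0$, then Lemma~\ref{lem:Theta} shows that exactly the columns in $S$ have norm above $\tau$. With $C$ as in \eqref{eq:path}, let $\lambda$ be so small that $Cb(\lambda)<\tau_0/2$. Selection is then correct whenever $\cE_n\leq\lambda\tau_0/(2C)$. Since $\cE_n$ has size $r_n$, this event fails with probability at most $Ce^{-cn}$ once $r_n$ is below a small constant. In the two sparse cases of \eqref{eq:rn}, this is ensured by $n\geq C\log p$ with $C$ large, because $p\geq2$. \qed

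\subsection{Proof of Proposition \ref{prop:lower}}

Under $P^{(j)}$, let $X$ be uniform on $[0,1]^p$ and $Y=\Phi(X^{[j]}+\varepsilon)$, with independent $\varepsilon\sim N(0,1)$. Then $Q(x,u)=\Phi\{x+\Phi^{-1}(u)\}$. Conditions \ref{C:tail}, \ref{C:gen} and \ref{C:overlap} are immediate. Condition~\ref{C:smooth} holds with a small box around $(1/2,\Phi(-1/2))$, where $\partial_xQ$ attains its maximum. For Condition~\ref{C:signal}, note that $X_T$ is independent of $X^{[j]}$ and that $W$ dominates the difference of means. We can thus take $\delta=\inf_t\E|\E(Y\mid X^{[j]})-t|>0$.

For $j\neq k$, the Kullback--Leibler divergence between the two sample laws is $n\E(X^{[j]}-X^{[k]})^2/2=n/12$. For $p$ hypotheses with pairwise divergences at most $\kappa$, the largest error probability is at least $1-(\kappa+\log2)/\log p$ by Fano's inequality. It is at least $e^{-\kappa}/4$ by the Bretagnolle--Huber inequality; see \citet[Chapter 2]{tsybakov2009} for both. \qed

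\subsection{Proof of Proposition \ref{prop:dense}}

In this proof, $r_n$ denotes the third expression in \eqref{eq:rn}. The assumptions give $\lambda\gtrsim(\log n)^{-1/4}$, and $\lambda\gtrsim1$ when $p\geq\log n$. Hence $r_n=o(\lambda)$.

Let $I$ be the set of $i$ such that $\|X_i-X_l\|>1$ for all $l\neq i$. The unit ball has volume at most $(2\pi e/p)^{p/2}$. Thus, for large $n$,
\[
\E|I^c|/n\leq n(2\pi e/p)^{p/2}\leq n^{-\eta/3}=o(\lambda).
\]
Let $Y_i'$ be the indicator of $\varepsilon_i\leq1$. Put $\gamma_i=1$ if $i\in I$ and $Y_i'=1$, and $\gamma_i=-1$ otherwise. The average $\bar\gamma$ converges in probability to $2\Phi(1)-1>0$.

Define $F(X_i,y)=\gamma_i(y-1/2)$ for $y\in[0,1]$. Points with opposite signs are more than one unit apart, so $F$ is 1-Lipschitz and extends to a dense discriminator. Let $\theta_0$ have $w=0$ and $h=0$, so that $L_n(\theta_0)\leq P_nY$. For any $\theta$, put $M(x)=\E g_\theta(x,Z)$. Since $-\gamma_iY_i=Y_i$ for all $i$,
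\[
L_n(\theta)-L_n(\theta_0)\geq P_n\chi_{\theta,F}-P_nY=\frac1n\sum_{i=1}^n\gamma_iM(X_i).
\]

Suppose $w\neq0$, and put $V=w/J(w)$ and $M_0=\min_{[0,1]^p}M\geq0$. On the cube, $M(x)=M_0+J(w)\phi(Vx)$ for a 1-Lipschitz function $\phi$ with values in $[0,1]$. The function $(v,y)\mapsto(2y-1)\phi(v)$ is 3-Lipschitz and bounded by one for $y\in[0,1]$. Its mean at $(VX,Y')$ is nonnegative, by independence. Also, $\gamma_i=2Y_i'-1$ for $i\in I$. With $\Delta^*$ computed from the sample $(X_i,Y_i')$, we obtain
\[
L_n(\theta)+\lambda J(w)-L_n(\theta_0)\geq M_0\bar\gamma+J(w)\{\lambda-3\Delta^*-2|I^c|/n\}.
\]
By Lemma \ref{lem:process}, $\E\Delta^*=O(r_n)=o(\lambda)$. With probability tending to one, the right side is positive for all $\theta$ with $w\neq0$. On that event, $\hat w=0$. \qed

\subsection{Proof of Theorem \ref{thm:cap}}

Consider the event that $\hat\sigma<\Lambda$ and $(1+sR)\cE_n\leq\lambda/4$. By \eqref{eq:sigma} and Lemma~\ref{lem:uniform}, it has probability at least $1-Ce^{-cn}$ when $n\geq C\log p$. Steps 1--3 take place on this event. Let $\check S=\{j:\check w_j\neq0\}$.

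\medskip{\it Step 1.} Exclude small columns.

We use the known link between the capped penalty and the counting penalty for Lipschitz losses \citep[see, for example,][]{bian2020}. Setting column $j$ to zero changes $L_n$ by at most $\hat\sigma\|\check w_j\|$. If $0<\Lambda\|\check w_j\|\leq\lambda$, it lowers the penalty by the larger amount $\Lambda\|\check w_j\|$, which contradicts optimality. Every nonzero column therefore has norm above $\lambda/\Lambda$, and the penalty equals $\lambda|\check S|$.

\medskip{\it Step 2.} Bound the number of selected variables.

Let $\mu^\circ$ be $RI_s$ padded with zero rows, and define $\theta^\circ=((\mu^\circ,0),h^\circ)$ by
\[
h^\circ(v,z)=\min\Big[1,\ \inf_{x'\in\cX}\{g^*(x',z)+\|v-\mu^\circ x'\|\}\Big].
\]
Then $h^\circ\in\cH$, and $g^*(x,z)-BR^{-\beta}\leq h^\circ(\mu^\circ x,z)\leq g^*(x,z)$ for $x\in\cX$. For the lower bound, use the H\"older condition when $\|x-x'\|\leq1/R$; otherwise the expression in braces exceeds one. Hence $L(\theta^\circ)\leq D(\theta^\circ)\leq\lambda/4$. By \eqref{eq:cap} and \eqref{eq:approx},
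\[
L_n(\check\theta)+\lambda|\check S|\leq\lambda/4+\lambda/2+\lambda s.
\]
Thus $|\check S|\leq s$ and $J(\check w)\leq sR$. Then \eqref{eq:dev} gives $L(\check\theta)\leq\lambda(s+1)$, and so
\begin{equation}\label{eq:small}
L(\check\theta,\theta^\circ)\leq L(\check\theta)+D(\theta^\circ)\leq\lambda(s+2)<\delta/8.
\end{equation}

\medskip{\it Step 3.} Identify the selected set.

Suppose that $\check S\neq S$. Condition~\ref{C:signal} gives $D(\check\theta)\geq\delta$, and hence
\[
D(\check\theta,\theta^\circ)\geq\delta-\lambda/4\geq\delta/2\geq2sR/K.
\]
Lemma~\ref{lem:compare} with $M=2sR$ yields $L(\check\theta,\theta^\circ)\geq D(\check\theta,\theta^\circ)/4\geq\delta/8$. This contradicts \eqref{eq:small}. Therefore $\check S=S$, which proves the probability bound.

\medskip{\it Step 4.} Bound the expectation.

For every sample, comparison with $w=0$ shows that the penalty at $\check w$ is at most one. Since $\min(\Lambda t,\lambda)\geq t\min(\Lambda,\lambda/R)$ for $0\leq t\leq R$, we always have $J(\check w)\leq\max(1/\Lambda,R/\lambda)$. Hence $\E J(\check\nu)\leq C\Pr(\check\nu\neq0)\leq Ce^{-cn}$. \qed

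\end{document}
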